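\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ext}{ext}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Farkas' lemma beyond closedness: a short proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pouchol, Tr\'elat and Zhang recently extended Farkas' lemma to cones $P$ generated by a bounded closed convex subset $K\ni0$ of a Hilbert space, with no closedness assumption on $P$ or on its image. They determine when $Ax=b$ can be solved in $P$, exactly or approximately, and recover solutions from the minimiser of a dual functional. Their proof uses the Fenchel--Rockafellar theorem, calculus rules for conjugates and subdifferentials, and a coercivity argument. We prove the same statements from the Hilbert projection theorem alone. We project $b$ onto $tA(K)$ and increase $t$ until the residual meets the tolerance $\e$, which solves the primal problem. Completing a square then gives the optimality conditions and shows, for $\e>0$, that an explicit multiple of the residual is the only solution of the dual problem.
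\end{abstract}

\tableofcontents

\section{Introduction and main results}

Fix real Hilbert spaces $X$ and $Y$, an operator $A\in\mathcal L(X,Y)$ with adjoint $A^*$, a vector $b\in Y$ and a cone $P\subset X$ with $0\in P$. Two questions can be asked about the system
\[
Ax=b,\qquad x\in P.
\]
\begin{itemize}
\item[(i)] \textbf{Approximate solvability}: can $\|Ax-b\|$ be made arbitrarily small with $x\in P$, so that $b\in\overline{A(P)}$?
\item[(ii)] \textbf{Exact solvability}: can it be made zero, so that $b\in A(P)$?
\end{itemize}
In each case one wants a criterion in terms of $A^*$, and a way of producing $x$.

\subsection{Farkas' lemma with and without closedness}

Write $P^\circ=\{z\in X:\scl{z}{x}\le0\text{ for all }x\in P\}$. When $P$ is the nonnegative orthant of $\mathbb R^n$, Farkas \cite{Farkas} showed that $b\in A(P)$ exactly when $A^*y\in P^\circ$ forces $\scl{b}{y}\le0$. For a general convex cone, this equivalence holds for all $b$ precisely when $A(P)$ is closed \cite{CK}. Hern\'andez-Lerma and Lasserre \cite{HL,Lasserre} found a quantitative criterion that only needs $P$ to be closed and convex.

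Pouchol, Tr\'elat and Zhang \cite{PTZ}, following their work on constrained control \cite{PTZcontrol}, assume only that
\begin{equation}\label{G}\tag{G}
P=\cone(K):=\bigcup_{t\ge0}tK,\qquad K\subset X\text{ bounded, closed and convex},\quad 0\in K.
\end{equation}
Their main result has two halves: solvability criteria \cite[Theorem 1.3]{PTZ}, and a description of solutions through a dual minimisation problem \cite[Theorem 1.5]{PTZ}. These are Theorems \ref{th:ncs} and \ref{th:opt} below, where $K$ and $P$ stand for their $K_r$ and $P_r$.

\subsection{Main contributions}

We give a short proof of both halves under the original hypotheses, and deduce the versions for closed cones and for nonconvex cones. The only theorem we import is the projection theorem.

The proof rests on two identities. The first, \eqref{R}, is satisfied by the residual $r_t$ of the projection of $b$ onto $tA(K)$. The second, \eqref{S}, writes the duality gap as a sum of three nonnegative terms. They replace the steps of \cite{PTZ} as follows.
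\begin{itemize}
\item Each solvability criterion follows from testing it on a single residual. In \cite{PTZ}, sufficiency is deduced from strong duality.
\item Strong duality comes from evaluating the dual functional on multiples of $r_t$. We need neither the Fenchel--Rockafellar theorem nor the conjugate of the squared gauge \cite[Proposition 2.1, Lemma A.2]{PTZ}.
\item The optimality condition says that two of the three terms vanish. No saddle-point theorem or subdifferential chain rule is involved.
\item For $\e>0$, the three terms vanish together at exactly one vector. This one computation replaces both the coercivity proof \cite[Lemma 3.2]{PTZ} and the uniqueness proof \cite[Proposition 3.2]{PTZ}.
\end{itemize}

\paragraph{Related literature.}
The theorems are those of \cite{PTZ}, and the ingredients of our proof are known. A least-squares residual is a classical Farkas certificate; see Dax \cite{Dax}. Describing a closed convex set by its support function is also classical \cite[Section 13]{Rockafellar}, and separation has long been applied to reachable sets in control \cite{Antosiewicz}. Our proof of Theorem \ref{th:ncs} is this separation argument with the separating vector named, and we claim no new idea there.

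Exchanging the objective and the constraint, and then tuning the radius $t$ to the tolerance, is the Pareto-curve method of van den Berg and Friedlander \cite{BF08,BF11}. They work in finite dimension, and also read dual information from the residual; see \cite{ABDFR} for a general account. The same exchange appears in Ivanov's method of quasi-solutions combined with Morozov's discrepancy principle (see \cite{ClasonKlassen}), and in work of Wang and Xu on the heat equation \cite{WangXu}. When $K$ is the unit ball, the dual functional is that of Lions \cite{Lions}. Identity \eqref{S} is the usual splitting of a duality gap into Fenchel--Young terms, written out by hand.

Finally, an expression equivalent to our formula \eqref{formula} appears at the end of the proof of \cite[Proposition 3.2]{PTZ}, after existence and the saddle-point conditions have been obtained by other means. Our contribution is to construct that vector directly and verify it by \eqref{R} and \eqref{S}, so that no duality theorem is needed.

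\subsection{Necessary and sufficient conditions for solvability}

\subsubsection{Closed convex cone}

When $P$ is closed and convex, $z_+$ denotes the projection of $z\in X$ onto $P$.

\begin{theorem}[{\cite[Theorem 1.2]{PTZ}}]\label{th:ncs-closed}
Let $P$ be a closed convex cone.
\begin{itemize}
\item[(i)] $b\in\overline{A(P)}$ if and only if $\scl{b}{y}\le0$ whenever $(A^*y)_+=0$.
\item[(ii)] $b\in A(P)$ if and only if there is $C>0$ with $\scl{b}{y}\le C\|(A^*y)_+\|$ for all $y\in Y$.
\end{itemize}
\end{theorem}

\subsubsection{Cone generated by a bounded closed convex set}

The support function of a set $S$ is $\sigma_S(z)=\sup_{s\in S}\scl{s}{z}$. Under \eqref{G} we have $0\le\sigma_K<+\infty$, and $\sigma_K(z)=0$ means exactly that $z\in P^\circ$.

\begin{theorem}[{\cite[Theorem 1.3]{PTZ}}]\label{th:ncs}
Assume \eqref{G}.
\begin{itemize}
\item[(i)] $b\in\overline{A(P)}$ if and only if $\scl{b}{y}\le0$ whenever $\sigma_K(A^*y)=0$, that is, whenever $A^*y\in P^\circ$.
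\item[(ii)] $b\in A(P)$ if and only if there is $C>0$ with $\scl{b}{y}\le C\,\sigma_K(A^*y)$ for all $y\in Y$.
\end{itemize}
\end{theorem}

\subsection{Constructive characterisations}

Let $j_K(x)=\inf\{t>0:x\in tK\}$ be the gauge of $K$. For $\e\ge0$, the primal and dual problems of \cite{PTZ} are
\begin{gather}
\text{minimise }\ \tfrac12 j_K^2(x)\ \text{ subject to }\ x\in P,\ \ \|Ax-b\|\le\e,
\tag{$\mathcal P_\e$}\label{P}\\
\text{minimise }\ J_\e(y):=\tfrac12\sigma_K^2(A^*y)-\scl{b}{y}+\e\|y\|\ \text{ over }\ y\in Y.
\tag{$\mathcal D_\e$}\label{D}
\end{gather}
By definition, a solution of \eqref{P} satisfies the constraints.

\subsubsection{Closed convex cone}

A closed convex cone satisfies \eqref{G} with $K=\{x\in P:\|x\|\le1\}$. For this choice, $j_K(x)=\|x\|$ on $P$ and $\sigma_K(z)=\|z_+\|$.

\begin{theorem}[{\cite[Theorem 1.4]{PTZ}}]\label{th:opt-closed}
Let $P$ be a closed convex cone and $K=\{x\in P:\|x\|\le1\}$.
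\begin{itemize}
\item[(i)] If $b\in\overline{A(P)}$ and $\e>0$, then \eqref{P} and \eqref{D} have unique solutions $x^\star$ and $y^\star$, and $x^\star=(A^*y^\star)_+$.
\item[(ii)] If $b\in A(P)$, then $(\mathcal P_0)$ has a unique solution $x^\star$, and $x^\star=(A^*y^\star)_+$ for every solution $y^\star$ of $(\mathcal D_0)$, if there is one.
\end{itemize}
\end{theorem}

\subsubsection{Cone generated by a bounded closed convex set}

For a general generator, the relation between the two solutions involves the convex subdifferential:
\begin{equation}\label{incl}
x^\star\in\sigma_K(A^*y^\star)\,\partial\sigma_K(A^*y^\star).
\end{equation}

\begin{theorem}[{\cite[Theorem 1.5]{PTZ}}]\label{th:opt}
Assume \eqref{G}.
\begin{itemize}
\item[(i)] If $b\in\overline{A(P)}$ and $\e>0$, then \eqref{P} has a solution, \eqref{D} has a unique solution $y^\star$, and every solution $x^\star$ of \eqref{P} satisfies \eqref{incl}.
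\item[(ii)] If $b\in A(P)$, then $(\mathcal P_0)$ has a solution. If $y^\star$ solves $(\mathcal D_0)$, then every solution $x^\star$ of $(\mathcal P_0)$ satisfies \eqref{incl}.
\end{itemize}
\end{theorem}

The inclusion determines $x^\star$ under the following hypothesis:
\begin{equation}\label{H}\tag{H}
\text{for every }y\in Y,\quad A^*y\in P^\circ\ \text{ or }\ \partial\sigma_K(A^*y)\text{ is a singleton}.
\end{equation}

\begin{proposition}[{\cite[Proposition 1.1]{PTZ}}]\label{pr:single}
Assume \eqref{G} and \eqref{H}, and let $y^\star$ be as in Theorem \ref{th:opt}\,(i) or (ii). Then the right-hand side of \eqref{incl} has one element, which is the only solution of the primal problem.
\end{proposition}

\subsubsection{General cone}

Let $Q=\cone(L)$, where $L\subset X$ is bounded and contains $0$, but need not be convex or closed. The closed convex hull $K$ of $L$ and the relaxed cone $P=\cone(K)\supset Q$ satisfy \eqref{G}, so Theorem \ref{th:opt} applies to them. To return to $Q$, one asks that the extreme points of $K$ lie in $L$:
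\begin{equation}\label{E}\tag{E}
\ext(K)\subset L.
\end{equation}

\begin{theorem}[{\cite[Theorem 1.6, Corollary 1.1]{PTZ}}]\label{th:general}
Under \eqref{H} and \eqref{E}, the unique primal solution given by Proposition \ref{pr:single} belongs to $Q$. In particular, $\overline{A(Q)}=\overline{A(P)}$.
\end{theorem}

\subsection{Remarks and perspectives}

\paragraph{Dual attainment.}
For $\e=0$, the existence of a dual solution is a hypothesis, here as in \cite{PTZ}. It can fail. We do not revisit the study of this question in \cite[Section 4]{PTZ}, on which none of the theorems above depends.

\paragraph{Generalisations.}
Once facts (F1)--(F3) below are granted, the proofs of Theorems \ref{th:ncs} and \ref{th:opt} only project in $Y$. They therefore remain valid when $X$ is a Banach space, $Y$ is a Hilbert space and $K\ni0$ is convex and weakly compact. In that setting $\partial\sigma_K(z)$ is to be read as the set of maximisers of $z\in X^*$ on $K$.

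\section{Mathematical framework}

\subsection{Notations and basic facts}

From now on \eqref{G} is in force, and we abbreviate
\[
h(y):=\sigma_K(A^*y)=\sup_{k\in K}\scl{Ak}{y}.
\]
This function is finite, nonnegative and positively homogeneous.

The \textbf{projection theorem} \cite[Theorem 5.2]{Brezis} reads as follows. If $S$ is a nonempty closed convex subset of a Hilbert space, every vector $u$ has a unique nearest point $p\in S$, and $\scl{s-p}{u-p}\le0$ for all $s\in S$. We call $r=u-p$ the \textbf{residual} of $u$ with respect to $S$. The inequality says that $\sigma_S(r)=\scl{p}{r}$, that is,
\begin{equation}\label{proj}
\scl{u}{r}=\|r\|^2+\sigma_S(r).
\end{equation}

We also use three textbook facts, proved in Appendix \ref{app}.
\begin{itemize}
\item[(F1)] The sets $tK$ increase with $t\ge0$, so $P$ is convex. Moreover, $j_K(x)\le t$ if and only if $x\in tK$.
\item[(F2)] The image of $K$ under a bounded linear operator is closed.
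\item[(F3)] $\partial\sigma_K(z)=\{k\in K:\scl{k}{z}=\sigma_K(z)\}$, and this set is nonempty.
\end{itemize}

\subsection{Two identities}

For $t\ge0$, the set $tA(K)$ is convex, and closed by (F2). Let $r_t$ be the residual of $b$ with respect to it. Then \eqref{proj} becomes
\begin{equation}\label{R}\tag{R}
\boxed{\ \scl{b}{r_t}=\|r_t\|^2+t\,h(r_t).\ }
\end{equation}
Note that $r_0=b$. The function $t\mapsto\|r_t\|=\min_{k\in K}\|b-tAk\|$ is continuous, because the functions under the minimum share the Lipschitz constant $\sup_{k\in K}\|Ak\|$.

Next, for $\e,t\ge0$, $k\in K$ and $y\in Y$, we have
\begin{equation}\label{S}\tag{S}
\boxed{\ \tfrac12t^2+J_\e(y)
=\tfrac12\big(h(y)-t\big)^2
+t\big(h(y)-\scl{Ak}{y}\big)
+\big(\e\|y\|-\scl{b-tAk}{y}\big),\ }
\end{equation}
as one sees by expanding the right-hand side. If $\|b-tAk\|\le\e$, all three terms on the right are nonnegative.

\subsection{Primal and dual problems, optimality conditions}

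For $\e\ge0$, set
\[
t_\e:=\inf\{t\ge0:\|r_t\|\le\e\}\in[0,+\infty].
\]
By continuity, this infimum is attained when it is finite.

\begin{proposition}\label{pr:duality}
Let $\e\ge0$.
\begin{itemize}
\item[(i)] The value of \eqref{P} is $\frac12t_\e^2$. It is attained as soon as some $x\in P$ satisfies $\|Ax-b\|\le\e$.
\item[(ii)] $\inf_Y J_\e=-\frac12t_\e^2$.
\item[(iii)] If $x^\star$ solves \eqref{P} and $y^\star$ solves \eqref{D}, then \eqref{incl} holds.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By (F1), $\|r_t\|\le\e$ if and only if some $x\in P$ satisfies $j_K(x)\le t$ and $\|Ax-b\|\le\e$. If there is such a $t$, then $t_\e$ is the least one.

(ii) If $t_\e$ is finite, choose $k\in K$ with $\|b-t_\e Ak\|\le\e$. Then \eqref{S} gives $J_\e\ge-\frac12t_\e^2$. The reverse inequality for the infimum follows from $J_\e(0)=0$ if $t_\e=0$. Otherwise let $0\le t<t_\e$, so that $\|r_t\|>\e$. By \eqref{R}, for $\lambda\ge0$,
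\[
\tfrac12t^2+J_\e(\lambda r_t)
=\tfrac12\big(\lambda h(r_t)-t\big)^2-\lambda\|r_t\|\big(\|r_t\|-\e\big).
\]
Take $\lambda=t/h(r_t)$, or let $\lambda\to+\infty$ if $h(r_t)=0$. Either way $\inf J_\e\le-\frac12t^2$. Now let $t\uparrow t_\e$.

(iii) By (i) and (F1), $x^\star=tk$ with $t=t_\e$ and $k\in K$. By (ii), the left-hand side of \eqref{S} vanishes at $y^\star$, hence so does each term on the right. The first gives $t=\sigma_K(A^*y^\star)$. If $t>0$, the second gives $k\in\partial\sigma_K(A^*y^\star)$ by (F3), which proves \eqref{incl}. If $t=0$, then \eqref{incl} reads $0\in\{0\}$.
\end{proof}

\section{Proofs}

\paragraph{Outline of the proofs.}
Section \ref{sec:approx} proves part (i) of Theorems \ref{th:ncs} and \ref{th:opt}, and Section \ref{sec:exact} proves part (ii). Sections \ref{sec:closed} and \ref{sec:general} deduce the remaining statements. These last deductions are essentially those of \cite{PTZ}, and are included to keep the paper self-contained.

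\subsection{Approximate solvability}\label{sec:approx}

\subsubsection{The solvability criterion}

\begin{proof}[Proof of Theorem \ref{th:ncs}\,(i)]
If $h(y)=0$, then $\scl{\cdot}{y}\le0$ on $A(P)$, hence on its closure. So the condition is necessary.

Conversely, assume the condition, and let $r$ be the residual of $b$ with respect to $S=\overline{A(P)}$. By \eqref{proj}, $\sigma_S(r)$ is finite. Since $0\le t\,h(r)\le\sigma_S(r)$ for all $t\ge0$, we get $h(r)=0$. Thus $\|r\|^2\le\scl{b}{r}\le0$, and $b\in S$.
\end{proof}

\subsubsection{Existence and uniqueness of the dual solution}

\begin{proof}[Proof of Theorem \ref{th:opt}\,(i)]
Let $b\in\overline{A(P)}$ and $\e>0$. By Proposition \ref{pr:duality}, $t:=t_\e$ is finite, and it only remains to show that $J_\e$ has exactly one minimiser. Write $r:=r_t=b-tAk$ with $k\in K$. By Proposition \ref{pr:duality}\,(ii), the minimisers are the vectors $y$ at which all three terms of \eqref{S} vanish.

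If $\|b\|<\e$, then $t=0$ and $r=b$. The third term vanishes only at $y=0$, where the other two vanish as well.

If $\|b\|\ge\e$, then $\|r\|=\e$ by continuity and the minimality of $t$. By \eqref{R}, $\scl{b}{r}\ge\e^2>0$, so $h(r)>0$ by Theorem \ref{th:ncs}\,(i). By the equality case of the Cauchy--Schwarz inequality, the third term vanishes exactly on the half-line $y=\lambda r$, $\lambda\ge0$. The second term vanishes on all of this half-line, since $t\scl{Ak}{r}=\scl{b-r}{r}=t\,h(r)$ by \eqref{R}. The first term vanishes there exactly when $\lambda h(r)=t$. Hence the one and only minimiser is
\begin{equation}\label{formula}
y^\star=\frac{t}{h(r)}\,r.\qedhere
\end{equation}
\end{proof}

\subsection{Exact solvability}\label{sec:exact}

\begin{proof}[Proof of Theorems \ref{th:ncs}\,(ii) and \ref{th:opt}\,(ii)]
For every $C\ge0$,
\begin{equation}\label{level}
b\in C\,A(K)\quad\iff\quad \scl{b}{y}\le C\,h(y)\ \text{ for all }y\in Y.
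\end{equation}
The direct implication is the definition of $h$. For the converse, take $y=r_C$: then \eqref{R} gives $\|r_C\|^2\le0$. As $A(P)=\bigcup_{C>0}C\,A(K)$, this proves Theorem \ref{th:ncs}\,(ii). Theorem \ref{th:opt}\,(ii) is Proposition \ref{pr:duality}\,(i) and (iii) with $\e=0$.
\end{proof}

For $b\in A(P)$, \eqref{level} also shows that the best constant is $t_0=\min\{j_K(x):Ax=b\}$, as stated in \cite[Proposition 3.3]{PTZ}.

\subsection{Closed convex case}\label{sec:closed}

\begin{proof}[Proof of Theorems \ref{th:ncs-closed} and \ref{th:opt-closed}]
Let $K=\{x\in P:\|x\|\le1\}$. Since $j_K=\|\cdot\|$ on $P$, a solution of \eqref{P} is the projection of $0$ onto the closed convex set $\{x\in P:\|Ax-b\|\le\e\}$, and is therefore unique. The other assertions follow from Theorems \ref{th:ncs} and \ref{th:opt} once we know that
\[
\sigma_K(z)=\|z_+\|,\qquad \sigma_K(z)\,\partial\sigma_K(z)=\{z_+\}\qquad(z\in X).
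\]
Testing the projection inequality at $z_++x$ and at $0$ gives $\scl{z-z_+}{x}\le0$ for all $x\in P$, with equality at $x=z_+$. Hence
\[
\scl{z}{k}\le\scl{z_+}{k}\le\|z_+\|\qquad(k\in K).
\]
If $z_+=0$, this gives $\sigma_K(z)=0$. If $z_+\ne0$, equality holds throughout exactly when $k=z_+/\|z_+\|$. In both cases the two formulas follow from (F3).
\end{proof}

\subsection{Uniqueness of the primal solution and general cones}\label{sec:general}

\begin{proof}[Proof of Proposition \ref{pr:single}]
Under \eqref{H}, either $\sigma_K(A^*y^\star)=0$ or $\partial\sigma_K(A^*y^\star)$ is a singleton. In both cases the right-hand side of \eqref{incl} has one element. By Theorem \ref{th:opt}, primal solutions exist and all of them equal this element.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
If $h(y^\star)=0$, then $x^\star=0\in Q$. Otherwise, by \eqref{H} and (F3), $x^\star=h(y^\star)k$, where $k$ is the only maximiser of $\scl{\cdot}{A^*y^\star}$ on $K$. If $k$ is a strict convex combination of two points of $K$, both are maximisers, so both equal $k$. Thus $k\in\ext(K)\subset L$ and $x^\star\in Q$. Applying this for every $\e>0$ gives $\overline{A(P)}\subset\overline{A(Q)}$, and the other inclusion holds because $Q\subset P$.
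\end{proof}

\appendix
\section{Elementary facts on bounded closed convex sets}\label{app}

Facts (F1)--(F3) and the arguments below are standard. Fact (F2) is immediate from weak compactness; the proof given here shows that the projection theorem suffices.

\begin{proof}[Proof of (F1)]
The sets $tK$ increase because $K$ is convex and contains $0$, and an increasing union of convex sets is convex. Clearly $x\in tK$ implies $j_K(x)\le t$. If $j_K(x)\le t$, then $x\in sK$ for all $s>t$. Let $s\downarrow t$, using that $K$ is closed if $t>0$ and that $K$ is bounded if $t=0$.
\end{proof}

\begin{proof}[Proof of (F2)]
Let $T$ be the operator and $w\in\overline{T(K)}$. Let $k_n$ be the projection of $0$ onto the nonempty closed convex set $\{k\in K:\|Tk-w\|\le1/n\}$. These sets decrease, so for $m\ge n$ we have $\scl{k_m-k_n}{k_n}\ge0$, and thus
\[
\|k_m-k_n\|^2\le\|k_m\|^2-\|k_n\|^2.
\]
The bounded sequence $\|k_n\|^2$ is therefore nondecreasing and convergent, and $(k_n)$ is a Cauchy sequence. Its limit $k$ lies in $K$ and satisfies $Tk=w$.
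\end{proof}

\begin{proof}[Proof of (F3)]
By (F2) with $T=\scl{\cdot}{z}$, this linear form attains its supremum on $K$. By definition, $p\in\partial\sigma_K(z)$ means that
\[
\scl{p}{w}\le\sigma_K(z+w)-\sigma_K(z)\qquad\text{for all }w\in X.
\]
Every maximiser has this property. Conversely, let $p$ have it. Taking $w=-z$ gives $\scl{p}{z}\ge\sigma_K(z)$. Since $\sigma_K$ is subadditive, we also have $\scl{p}{w}\le\sigma_K(w)$ for all $w$. By \eqref{proj}, the residual of $p$ with respect to $K$ is then zero. So $p$ lies in $K$ and is a maximiser.
\end{proof}

\end{document}
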